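\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Convergence of controlled particle systems arising in deep learning:\\ a short proof by quadratic growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider neural SDEs trained on $N$ samples, that is, $N$ particles steered by a single control. Liao, M\'esz\'aros, Mou and Zhou showed that the minimal costs and the optimal parameters converge at explicit rates as $N\to\infty$. Their proof uses regularized Hamilton--Jacobi--Bellman equations and backward stochastic Riccati equations. We give an elementary proof under the same hypotheses. It rests on one inequality, uniform in $N$: two nearly optimal controls are close to each other. The argument treats an arbitrary time horizon in one step, and it improves the Lipschitz estimate for the optimal feedback from the $2$-Wasserstein to the $1$-Wasserstein distance.
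\end{abstract}

\section{Introduction}

A basic question about a neural network is whether the outcome of its training stabilizes as more data are collected. When the layers are modeled by a continuous time variable, training becomes an optimal control problem (see e.g. \cite{EHL}), and the question is how its solution depends on the empirical distribution of the samples. We study the neural SDE
\begin{equation}\label{sde}
dX^i_s=f\Big(s,\theta_s,X^i_s,\frac1N\sum_{j=1}^N\delta_{X^j_s}\Big)ds+\sigma\,dW^0_s,\qquad X^i_t=x_i,\quad i=1,\dots,N.
\end{equation}
The samples $x_i$ share the parameter process $\theta$ and the Brownian motion $W^0$. One minimizes an averaged loss plus a quadratic regularizer.

Liao, M\'esz\'aros, Mou and Zhou \cite{LMMZ} proved that the value functions $V_N$ are restrictions to empirical measures of one locally Lipschitz function on the Wasserstein space. When the terminal loss and the Hamiltonian are convex in the state, they proved for every time horizon that the optimal feedbacks are restrictions of one Lipschitz function \cite[Theorems 2.3 and 2.5]{LMMZ}. Their convergence rates follow from these two theorems. The difficult step is a bound on $\nabla^2V_N$ with the right dependence on $N$. To obtain it, they add idiosyncratic noise, truncate the losses and the controls, and apply parabolic regularity theory. They then study a backward stochastic Riccati equation, first for short time and then by continuation, and finally remove the regularizations. Our purpose is to prove the same two theorems without these tools.

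Related results are known in other regimes. Bonnet, Cipriani, Fornasier and Huang \cite{BCFH} treat neural ODEs with a large regularizer. Their method is the closest to ours: they work with the cost as a function of the control, use the size of the regularizer to obtain convexity, and deduce stability with respect to the data. \'Swi\k{e}ch and Wessels \cite{SW} obtain $C^{1,1}$ estimates from semiconcavity and semiconvexity when each particle has its own control; see also \cite{FSW}. Daudin and Delarue \cite{DD} prove generic Polyak--\L ojasiewicz inequalities for entropically regularized neural ODEs. In the setting of \cite{LMMZ}, the cost is not assumed to be convex in the control.

The \emph{first main point} of this paper is that a substitute for strong convexity is still available. If $\eta(\theta)$ is the amount by which the cost of $\theta$ exceeds the infimum, then
\begin{equation}\label{intro-key}
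\E\int_t^T|\theta_s-\theta'_s|^2ds\le C\big(\eta(\theta)+\eta(\theta')\big),
\end{equation}
with $C$ independent of $N$. This is a quantitative form of Arrow's sufficiency theorem \cite{AK,SS}. We derive it from the classical formula for the increment of the cost (cf. \cite{Roz}) and from the fact that nearly optimal controls nearly satisfy the maximum principle (cf. \cite{Zhou}). Both are proved below in a few lines. Since the noise is additive, the adjoint equation can be solved path by path, as in \cite{Kus}, and no stochastic calculus is needed.

The \emph{second main point} is that \eqref{intro-key} gives everything else. Minimizing sequences are Cauchy, so there is a unique optimal control, and the cost grows quadratically away from it. A standard perturbation argument (cf. \cite[Proposition 4.32]{BS}) then shows that this control is Lipschitz in the samples. The norm that comes out is the averaged $\ell^1$ norm. We therefore obtain a $\W_1$-Lipschitz feedback, and the bound $|\partial^2_{x_ix_j}V_N|\le CN^{-1}(\delta_{ij}+N^{-1})$, for every time horizon. In \cite{LMMZ} these two estimates are proved for short time only.

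\medskip
\noindent\textbf{Some remarks on the scope.} We recover all the main results listed in \cite[Section 2]{LMMZ}, and the example of \cite[Section 5]{LMMZ}. A preliminary observation is that the hypotheses of \cite[Theorem 2.5]{LMMZ} force either the losses to be Lipschitz or the drift to be affine. In these two cases our proof also gives the short time estimates without convexity. Outside them the short time estimates can fail (Remark \ref{counter}). We neither use nor discuss the HJB equation. We also do not treat the variant, mentioned in a remark in \cite{LMMZ}, where the Hessian of the Hamiltonian is assumed nonnegative only along the gradients of the regularized value functions.

\medskip
Section \ref{sec2} contains the setting and the statements. Section \ref{sec3} proves \eqref{intro-key}, and Section \ref{sec4} deduces the main results. Section \ref{sec5} applies them to monotone losses.

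\section{The control problem, assumptions and main results}\label{sec2}

Fix $T,\lambda>0$ and $\sigma\in\R$. For $x,z\in\R^N$ we write
\[
\mu_x=\frac1N\sum_i\delta_{x_i},\qquad \la x,z\ra=\frac1N\sum_ix_iz_i,\qquad \|x\|=\la x,x\ra^{1/2},\qquad \|x\|_1=\frac1N\sum_i|x_i|.
\]
The gradient for this inner product is $D=N\nabla$. Given the drift $f$ and the losses $L,U$, set
\[
F_i(t,\theta,x)=f(t,\theta,x_i,\mu_x),\qquad \ell(x)=\frac1N\sum_iL(x_i),\qquad g(x)=\frac1N\sum_iU(x_i),
\]
\[
h(t,\theta,x,p)=\frac\lambda2\theta^2+\la F(t,\theta,x),p\ra+\ell(x),\qquad H(t,x,p)=\inf_{\theta\in\R}h(t,\theta,x,p).
\]
Our variable $p$ is $N$ times that of \cite{LMMZ}.

We work on the canonical space of independent Brownian motions $W^0,W^1,\dots$. Let $(\mathcal F^t_s)_{s\ge t}$ be the augmented filtration of their increments after time $t$. Let $\U_t$ be the Hilbert space of real processes that are progressively measurable for this filtration and satisfy $\|\theta\|_\U^2:=\E\int_t^T\theta_s^2\,ds<\infty$. With $X$ the solution of \eqref{sde}, the cost and the value are
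\[
J_N(t,x,\theta)=\E\Big[\int_t^T\Big(\frac\lambda2\theta_s^2+\ell(X_s)\Big)ds+g(X_T)\Big],\qquad V_N(t,x)=\inf_{\theta\in\U_t}J_N(t,x,\theta).
\]
In \cite{LMMZ} the probability space may vary. The value is the same, because the controls there are also adapted to the Brownian filtration. We denote by $V_N^\varepsilon$ the value when $\varepsilon\,dW^i_s$ is added to the $i$-th equation in \eqref{sde}. It appears only because the hypotheses of \cite{LMMZ} refer to it. We usually drop the index $N$.

The following part of \cite[Assumption 2.1]{LMMZ} is in force throughout.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item The function $f(t,\theta,y,\mu)$ is continuous on $[0,T]\times\R\times\R\times\mathcal P_2(\R)$. It is fully $C^2$ in $(\theta,y,\mu)$, with bounded first and second derivatives.
\item The functions $L,U:\R\to[0,\infty)$ have bounded second derivatives, and $a,b\ge0$ are constants such that $|L'(y)|+|U'(y)|\le a|y|+b$.
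\end{enumerate}
\end{assumption}

As in \cite{LMMZ}, $\partial_\mu f(t,\theta,y,\mu,\tilde y)$ is the Wasserstein derivative, $\partial_{\tilde y}\partial_\mu f$ counts as a second derivative, and the bounds are pointwise. In the notation of that paper, $a=C^L_{11}+C^U_{11}$ and $b=C^L_{10}+C^U_{10}$. The first result needs no further hypothesis. Write $m(\mu)=(\int y^2\mu(dy))^{1/2}$.

\begin{theorem}\label{thm-value}
For each $t$ there is a unique continuous function $\mathcal V(t,\cdot)$ on $\mathcal P_2(\R)$ such that $V_N(t,x)=\mathcal V(t,\mu_x)$ for all $N$ and $x$. For a constant $C_0=C_0(f,L,U,\sigma,\lambda,T)$,
\begin{equation}\label{value-lip}
|\mathcal V(t,\mu)-\mathcal V(t,\nu)|\le C_0\big[b+a\big(1+m(\mu)+m(\nu)\big)\big]\W_2(\mu,\nu).
\end{equation}
\end{theorem}

Next we restate the hypotheses of \cite[Theorem 2.5]{LMMZ}. We leave out item 2 of their Hypothesis (R), which we do not need.

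\medskip
\noindent\textbf{Hypothesis (A).} There are $\Gamma_1,\Gamma_2>0$ and $\lambda_0\in(0,\lambda)$ such that the following holds for all $N$ and $t$. Put $w_i(x)=a(1+x_i^2+\|x\|^2)^{1/2}+b$ and
\[
\mathcal A_N=\{(x,p)\in\R^N\times\R^N:\ -\Gamma_1w_i(x)\le p_i\le\Gamma_2w_i(x)\text{ for all }i\}.
\]
\begin{enumerate}
\item[(A.1)] $(x,DV^\varepsilon(t,x))\in\mathcal A_N$ for all $x$ and all $\varepsilon>0$.
\item[(A.2)] $\la\partial^2_{\theta\theta}F(t,\theta,x),p\ra\ge-\lambda_0$ for all $\theta\in\R$ and $(x,p)\in\mathcal A_N$.
\item[(A.3)] $U$ is convex, and $H(t,\cdot,p)$ is convex for all $p\in\R^N$.
\end{enumerate}

The proof uses only the following conditions, which are implied by (A) (Lemma \ref{reduction}).

\medskip
\noindent\textbf{Hypothesis (S).} There are $\kappa>0$ and a closed interval $I\subseteq\R$ such that:
\begin{enumerate}
\item[(S.1)] Either $L'$ and $U'$ are bounded (the \emph{Lipschitz case}), or $F(t,\cdot,\cdot)$ is affine for all $N$ and $t$ (the \emph{affine case}).
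\item[(S.2)] $\partial^2_{\theta\theta}h(t,\theta,x,p)\ge\kappa$ for all $N,t,\theta,x$ and all $p\in I^N$.
\item[(S.3)] For all $N$ and $t$, the difference quotients of $NV_N(t,\cdot)$ in each variable $x_i$ lie in $I$.
\end{enumerate}

\noindent\textbf{Hypothesis (SC).} Hypothesis (S) holds, $U$ is convex, and $H(t,\cdot,p)$ is convex for all $N$, $t$ and $p\in I^N$.

\medskip
Below, $C,c,K,M$ denote positive constants that depend only on $T$, $\lambda$, $\kappa$ and the bounds on the derivatives of $f$, on $L'',U''$ and, in the Lipschitz case, on $L',U'$. Under (A) we take $\kappa=\lambda-\lambda_0$. None of these constants depends on $N$ or $\sigma$, and for $T\le1$ they can be chosen independent of $T$.

\begin{theorem}\label{thm-main}
Let $T>0$ be arbitrary, and suppose Hypothesis {\rm(A)} or, more generally, {\rm(SC)}.
\begin{enumerate}
\item[\rm(i)] The function $V_N(t,\cdot)$ is convex and $C^1$, and
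\[
|D_iV_N(t,x)-D_iV_N(t,x')|\le C\big(|x_i-x_i'|+\|x-x'\|_1\big).
\]
\item[\rm(ii)] The function $h(t,\cdot,x,DV_N(t,x))$ has a unique minimizer. It depends only on $(t,\mu_x)$ and is denoted by $\theta^*(t,\mu_x)$. For all empirical measures $\mu,\nu$,
\begin{equation}\label{feedback-lip}
|\theta^*(t,\mu)-\theta^*(t,\nu)|\le C\,\W_1(\mu,\nu)\le C\,\W_2(\mu,\nu).
\end{equation}
Hence $\theta^*(t,\cdot)$ has a unique Lipschitz extension to $(\mathcal P_1(\R),\W_1)$.
\item[\rm(iii)] For each $(t,x)$ there is a unique optimal control. With $X$ its state, it satisfies $\theta_s=\theta^*(s,\mu_{X_s})$ for almost every $(s,\omega)$.
\end{enumerate}
Under {\rm(S)} alone, all of this except the convexity of $V_N$ holds for $T\le\tau$. Here $\tau>0$ depends only on $\lambda$, $\kappa$ and the derivative bounds above.
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm-main}, let $x^N\in\R^N$ and suppose $\mu^N:=\mu_{x^N}\to\mu$ in $\mathcal P_2(\R)$. Then $V_N(t,x^N)\to\mathcal V(t,\mu)$ and $\theta^*(t,\mu^N)\to\theta^*(t,\mu)$, at the rates \eqref{value-lip} and \eqref{feedback-lip}. Let $\mu^N_s$ be the empirical measure of the optimal state started from $(0,x^N)$. There is a continuous adapted $\mathcal P_1(\R)$-valued process $\mu_s$ with $\mu_0=\mu$ such that, almost surely,
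\[
\sup_{s\in[0,T]}\Big(\W_1(\mu^N_s,\mu_s)+|\theta^*(s,\mu^N_s)-\theta^*(s,\mu_s)|\Big)\le C\,\W_1(\mu^N,\mu).
\]
\end{corollary}

\begin{remark}
Part (ii) contains \cite[Theorem 2.5]{LMMZ}, and Corollary \ref{cor} contains \cite[Corollaries 2.4, 2.6 and Proposition 2.7]{LMMZ}. Part (i) gives $|\partial^2_{x_ix_j}V_N|\le CN^{-1}(\delta_{ij}+N^{-1})$ and $0\le\nabla^2V_N\le2CN^{-1}\mathrm{Id}$ almost everywhere. These are the Hessian bounds of \cite[Theorems 3.17 and 3.18]{LMMZ}.

Since $2m\le1+m^2$, \eqref{value-lip} implies the inequality of \cite[Theorem 2.3]{LMMZ} with $\tilde C_2=2C_0$. That constant is displayed there as a function of $(f,\lambda,T)$ only. Our proof gives this when $a=0$. When $a>0$ the other data must enter: if $f=L=0$ and $U$ is a mollification of $y\mapsto\int_0^y\min(z^+,|\sigma|)\,dz$, one can take $a=b=1$, while $\partial_xV_1(0,0)=\E\,U'(\sigma W^0_T)$ is of order $|\sigma|$ for large $|\sigma|$.
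\end{remark}

\section{The cost functional and the uniform estimates}\label{sec3}

We often omit the time argument, and we write $\Delta$ for a primed quantity minus the unprimed one. For each $i$ we use the norm
\[
[z]_i=|z_i|+\|z\|_1 .
\]
An estimate that holds in all the norms $[\,\cdot\,]_i$ also holds in $\|\cdot\|_1$ and in $\|\cdot\|$, up to a factor $2$. To see this, take the mean or the quadratic mean over $i$.

Two empirical measures can always be written as $\mu_x,\mu_{x'}$ with $x,x'$ of the same length and in increasing order. Then
\begin{equation}\label{wass}
\W_1(\mu_x,\mu_{x'})=\|\Delta x\|_1,\qquad\W_2(\mu_x,\mu_{x'})=\|\Delta x\|.
\end{equation}
We also recall the chain rule $D_j[\varphi(\mu_x)]=\partial_\mu\varphi(\mu_x,x_j)$ \cite[Proposition 5.35]{CD}. By Assumption \ref{ass}, it follows that $f,\partial_\theta f,\partial_yf,\partial_\mu f$ are Lipschitz in $(\theta,y,\tilde y)$ and $\W_1$-Lipschitz on empirical measures. In particular,
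\begin{equation}\label{F-lip}
[\Delta F]_i\le C\big(|\Delta\theta|+[\Delta x]_i\big).
\end{equation}

\subsection{The first order estimate and a reduction of the hypotheses}

\begin{lemma}\label{first}
For $\varepsilon\in[0,1]$ and $\rho=1+\|x\|+\|x'\|$,
\[
|V^\varepsilon(t,x)-V(t,x')|\le C_0(b+a\rho)\big(\|\Delta x\|+\varepsilon\big).
\]
\end{lemma}

\begin{proof}
In both problems the zero control costs at most $C_0\rho^2$. Since $L,U\ge0$, both infima can be restricted to $\|\theta\|_\U\le C_0\rho$. Use one such control in both problems, and call the states $X$ and $X'$. By \eqref{F-lip} and Gr\"onwall's lemma,
\[
\E\sup_s\big(\|X_s\|^2+\|X'_s\|^2\big)\le C_0\rho^2,\qquad \E\sup_s\|\Delta X_s\|^2\le C\big(\|\Delta x\|^2+\varepsilon^2\big).
\]
Both $|\Delta\ell|$ and $|\Delta g|$ are at most $(b+a\|X\|+a\|X'\|)\|\Delta X\|$. The Cauchy--Schwarz inequality gives the claimed bound for the difference of the costs, and hence for the difference of the infima.
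\end{proof}

\begin{lemma}\label{reduction}
Hypothesis {\rm(A)} implies {\rm(SC)} with $\kappa=\lambda-\lambda_0$.
\end{lemma}

\begin{proof}
If $a=0$, we are in the Lipschitz case, and $\mathcal A_N=\R^N\times I^N$ with $I=[-\Gamma_1b,\Gamma_2b]$. By (A.1), property (S.3) holds for $V^\varepsilon$, and it passes to $V$ by Lemma \ref{first}. The other conditions follow from (A.2) and (A.3).

If $a>0$, we show that $F$ is affine. Then (SC) holds with $I=\R$. Put $\gamma=a\min(\Gamma_1,\Gamma_2)$. Choosing $p_i=\pm\gamma\|x\|$ with suitable signs in (A.2) gives
\[
\gamma\|x\|\,\|\partial^2_{\theta\theta}F(\theta,x)\|_1\le\lambda_0\qquad\text{for all }N,\ \theta,\ x.
\]
Fix $x\in\R^N$. Let $x^k\in\R^{kN+1}$ consist of $k$ copies of $x$ and one more particle at $k^{3/4}$. Then $\|x^k\|\to\infty$, while $\W_1(\mu_{x^k},\mu_x)\to0$. Apply the last inequality to $x^k$ and integrate in $\theta$:
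\[
\frac k{kN+1}\sum_{i=1}^N\big|\partial_\theta f(\theta',x_i,\mu_{x^k})-\partial_\theta f(\theta,x_i,\mu_{x^k})\big|\le\frac{\lambda_0|\Delta\theta|}{\gamma\|x^k\|}.
\]
Letting $k\to\infty$ shows that $\partial_\theta F(\theta,x)$ does not depend on $\theta$. Thus $F=A(x)+\theta B(x)$, and for $r\in\R$,
\[
H(x,rp)=\ell(x)+r\la A(x),p\ra-\frac{r^2}{2\lambda}\la B(x),p\ra^2 .
\]
This is convex in $x$ by (A.3). Dividing by $r^2$ and letting $r\to\infty$, we see that $\la B(\cdot),p\ra^2$ is concave. Being nonnegative, it is constant. Since $B$ is continuous and $p$ is arbitrary, $B$ is constant. Hence $\ell+r\la A,p\ra$ is convex for all $r$. Dividing by $|r|$ and letting $r\to\pm\infty$ shows that $A$ is affine.
\end{proof}

\subsection{The increment of the cost}

From now on we suppose (S) and fix $t$. For $s\in[t,T]$, $\xi\in L^2(\mathcal F^t_s;\R^N)$ and $\theta\in\U_t$, let $X$ be the state started from $\xi$ at time $s$, and let $J(s,\xi,\theta)$ be its expected cost on $[s,T]$. Define $Z$ path by path as the solution of the linear equation
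\begin{equation}\label{adjoint}
-\dot Z_r=D_xh(r,\theta_r,X_r,Z_r),\qquad Z_T=Dg(X_T),
\end{equation}
where
\begin{equation}\label{Dh}
(D_xh)_i(\theta,x,p)=\partial_yf(\theta,x_i,\mu_x)\,p_i+\frac1N\sum_j\partial_\mu f(\theta,x_j,\mu_x,x_i)\,p_j+L'(x_i).
\end{equation}
Then $\E\sup_r\|Z_r\|^2<\infty$. Let $Y$ be a progressively measurable version of $Y_r=\E[Z_r\,|\,\mathcal F^t_r]$.

In the Lipschitz case, Gr\"onwall's lemma gives $\max_i|Z^i_r|\le M$ for \emph{every} control, and we set $Q=[-M,M]^N$. In the affine case we set $Q=\R^N$. In both cases $Y$ and $Z$ take values in $Q$, and for $p,p'\in Q$,
\begin{equation}\label{h-lip}
[\Delta D_xh]_i\le C\big(|\Delta\theta|+[\Delta x]_i+[\Delta p]_i\big),\qquad
|\Delta\partial_\theta h|\le C\big(|\Delta\theta|+\|\Delta x\|_1+\|\Delta p\|_1\big).
\end{equation}
Indeed, the derivatives of $f$ that multiply $p$ in \eqref{Dh} and in $\partial_\theta h=\lambda\theta+\la\partial_\theta F,p\ra$ are bounded and Lipschitz. In the Lipschitz case $p$ is bounded as well. In the affine case the terms containing $p$ do not depend on $(\theta,x)$.

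Consider two pairs $(\xi,\theta)$ and $(\xi',\theta')$. The noise cancels in $\Delta X$. By \eqref{F-lip}, \eqref{h-lip} and Gr\"onwall's lemma, path by path,
\begin{equation}\label{gronwall}
[\Delta X_r]_i\le C\Big([\Delta\xi]_i+\int_s^r|\Delta\theta|\Big),\qquad
[\Delta Z_r]_i\le C\Big([\Delta\xi]_i+\int_s^T|\Delta\theta|\Big).
\end{equation}

\begin{lemma}\label{increment}
Let $R_g=\Delta g-\la Dg(X_T),\Delta X_T\ra$ and $R_h=h(\theta',X',Y)-h(\theta,X,Y)-\la D_xh(\theta,X,Y),\Delta X\ra$. Then
\begin{equation}\label{identity}
\Delta J=\E\la Y_s,\Delta\xi\ra+\E\Big[R_g+\int_s^TR_h\,dr\Big].
\end{equation}
Consequently,
\begin{equation}\label{taylor}
\Big|\Delta J-\E\la Y_s,\Delta\xi\ra-\E\int_s^T\partial_\theta h(\theta,X,Y)\,\Delta\theta\,dr\Big|\le K\big(\E\|\Delta\xi\|^2+\|\Delta\theta\|_\U^2\big).
\end{equation}
In particular, $J(t,\cdot,\cdot)$ is continuous and $D_xJ(t,x,\theta)=Y_t=\E Z_t$.
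\end{lemma}

\begin{proof}
The paths of $\Delta X$ and $Z$ are absolutely continuous, and
\[
\frac d{dr}\la Z,\Delta X\ra=\la Z,\Delta F\ra-\la D_xh(\theta,X,Z),\Delta X\ra .
\]
Add $\Delta(\frac\lambda2\theta^2+\ell)$ to both sides. The right side becomes $R_h$ with $Z$ in place of $Y$. Now integrate and take expectations. Since $R_h$ is affine in the adjoint variable, with adapted coefficients, $Z$ can be replaced by $Y$. This proves \eqref{identity}.

By \eqref{h-lip} and Taylor's formula, $|R_h-\partial_\theta h(\theta,X,Y)\Delta\theta|\le C(|\Delta\theta|^2+\|\Delta X\|^2)$. Also $|R_g|\le C\|\Delta X_T\|^2$. Thus \eqref{taylor} follows from \eqref{gronwall}.
\end{proof}

\subsection{The estimates on nearly optimal controls}

Let $P=I^N\cap Q$, and let $\pi$ be the orthogonal projection onto $I^N$. It maps $Q$ into $P$. In the Lipschitz case this holds because $I$ meets $[-M,M]$: by (S.3) at time $T$, both intervals contain the values of $U'$.

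For $p\in P$, (S.2) shows that $h(\cdot,x,p)$ has a unique minimizer $\vartheta(x,p)$, and that
\begin{equation}\label{theta-lip}
\kappa|\theta-\vartheta(x,p)|\le|\partial_\theta h(\theta,x,p)|,\qquad|\Delta\vartheta|\le C\big(\|\Delta x\|_1+\|\Delta p\|_1\big).
\end{equation}
The second inequality follows from the first, with $\theta=\vartheta(x',p')$, and from \eqref{h-lip}.

Fix an initial point $(t,x)$. For $\theta\in\U_t$, with its processes $X$ and $Y$, define
\[
\eta(\theta)=J(t,x,\theta)-V(t,x),\qquad e_s=|\theta_s-\vartheta(s,X_s,\pi Y_s)|+\|Y_s-\pi Y_s\| .
\]
Thus $e$ vanishes exactly when $Y$ lies in $P$ and $\theta$ minimizes $h(\cdot,X,Y)$.

\begin{lemma}\label{residual}
We have $\|e\|_\U^2\le C\eta(\theta)$.
\end{lemma}

\begin{proof}
First we perturb the control. Take $\Delta\xi=0$ and $\Delta\theta=-\partial_\theta h(\theta,X,Y)/(2K)$ in \eqref{taylor}. Since $\Delta J\ge-\eta(\theta)$,
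\begin{equation}\label{descent}
\|\partial_\theta h(\theta,X,Y)\|^2_\U\le4K\eta(\theta).
\end{equation}

Next we perturb the state at time $s$ by $\zeta\in L^2(\mathcal F^t_s;\R^N)$. By dynamic programming (Lemma \ref{dpp}), $J(s,X_s,\theta)\le\E V(s,X_s)+\eta(\theta)$ and $\E V(s,X_s+\zeta)\le J(s,X_s+\zeta,\theta)$. Hence \eqref{taylor} gives
\begin{equation}\label{kick}
\E\big[V(s,X_s+\zeta)-V(s,X_s)-\la Y_s,\zeta\ra\big]\le\eta(\theta)+K\,\E\|\zeta\|^2 .
\end{equation}
Changing one coordinate at a time and using (S.3), we can write $V(s,X_s+\zeta)-V(s,X_s)=\la q,\zeta\ra$ with $q\in I^N$. Choose $\zeta=(\pi Y_s-Y_s)/(2K)$. The projection satisfies $\la q-\pi Y_s,\zeta\ra\ge0$, so the left side of \eqref{kick} is at least $2K\,\E\|\zeta\|^2$. Therefore
\begin{equation}\label{proj}
\E\|Y_s-\pi Y_s\|^2\le4K\eta(\theta).
\end{equation}

Finally, $e\le C(|\partial_\theta h(\theta,X,Y)|+\|Y-\pi Y\|)$ by \eqref{theta-lip} and \eqref{h-lip}. The lemma follows from \eqref{descent} and \eqref{proj}.
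\end{proof}

\begin{proposition}\label{key}
Suppose {\rm(SC)}, or suppose {\rm(S)} and $T\le\tau$ with $\tau$ small enough. Then for all $\theta,\theta'\in\U_t$,
\[
\|\theta'-\theta\|^2_\U\le C\big(\eta(\theta)+\eta(\theta')\big).
\]
\end{proposition}

\begin{proof}
Let $X,Y,e$ belong to $\theta$, and let $X'$ be the state of $\theta'$. Put
\[
p=\pi Y,\qquad\alpha=\vartheta(X,p),\qquad\alpha'=\vartheta(X',p),\qquad R_H=H(X',p)-H(X,p)-\la D_xh(\alpha,X,p),\Delta X\ra.
\]
The same $p$ is used at both states. Since $h$ is affine in its last variable,
\[
R_h=h(\theta',X',p)-h(\theta,X,p)-\la D_xh(\theta,X,Y),\Delta X\ra+\la\Delta F,Y-p\ra .
\]
By (S.2) and \eqref{h-lip},
\begin{gather*}
h(\theta',X',p)\ge H(X',p)+\frac\kappa2|\theta'-\alpha'|^2,\qquad h(\theta,X,p)\le H(X,p)+Ce^2,\\
\|D_xh(\theta,X,Y)-D_xh(\alpha,X,p)\|\le Ce .
\end{gather*}
Together with \eqref{F-lip}, these give
\begin{equation}\label{arrow}
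R_h\ge R_H+\frac\kappa2|\theta'-\alpha'|^2-Ce\big(e+|\Delta\theta|+\|\Delta X\|\big).
\end{equation}
So far we have not used that $X$ and $X'$ start from the same point. Since they do, \eqref{theta-lip} and \eqref{gronwall} yield
\[
|\Delta\theta_s|\le|\theta'_s-\alpha'_s|+|\alpha'_s-\alpha_s|+e_s\le|\theta'_s-\alpha'_s|+e_s+C\int_t^s|\Delta\theta| .
\]
By Gr\"onwall's lemma, $\|\Delta\theta\|_\U\le C(\|\theta'-\alpha'\|_\U+\|e\|_\U)$. We insert \eqref{arrow} into \eqref{identity} and use this bound, \eqref{gronwall} and Young's inequality:
\begin{equation}\label{growth}
\eta(\theta')-\eta(\theta)\ge c\|\Delta\theta\|^2_\U-C\|e\|_\U^2+\E\Big[R_g+\int_t^TR_H\,ds\Big].
\end{equation}
In view of Lemma \ref{residual}, it remains to bound the last term from below.

Under (SC) it is nonnegative. Indeed, $R_g\ge0$ because $U$ is convex. The convex function $H(\cdot,p)$ lies below the differentiable function $h(\alpha,\cdot,p)$ and agrees with it at $X$. Its subgradient at $X$ must therefore be $D_xh(\alpha,X,p)$, so $R_H\ge0$.

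Under (S) alone, let $T\le1$. Expand $H(X',p)=h(\alpha',X',p)$ around $(\alpha,X)$, where $\partial_\theta h$ vanishes. This gives $|R_H|\le C(|\alpha'-\alpha|^2+\|\Delta X\|^2)\le C\|\Delta X\|^2$. We also have $|R_g|\le C\|\Delta X_T\|^2$, and $\sup_s\|\Delta X_s\|^2\le CT\int_t^T|\Delta\theta|^2$ by \eqref{gronwall}. So the last term in \eqref{growth} is at least $-CT\|\Delta\theta\|_\U^2$, and it suffices to choose $\tau\le1$ with $C\tau\le c/2$.
\end{proof}

\section{The convergence rates}\label{sec4}

We compare different sample sizes by duplicating particles, as in \cite[Section 4]{LMMZ}. Let $\hat x\in\R^{kN}$ be obtained from $x\in\R^N$ by repeating each coordinate $k$ times, in any order. By uniqueness for \eqref{sde}, the state started from $\hat x$ is the same duplication of the state started from $x$. Hence
\begin{equation}\label{dup}
J_{kN}(t,\hat x,\cdot)=J_N(t,x,\cdot),\qquad V_{kN}(t,\hat x)=V_N(t,x).
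\end{equation}
Two samples with the same empirical measure have a common duplication.

\begin{proof}[Proof of Theorem \ref{thm-value}]
By \eqref{dup}, $\mathcal V(t,\mu_x):=V_N(t,x)$ is well defined. Lemma \ref{first} with $\varepsilon=0$ and \eqref{wass} give \eqref{value-lip} for empirical measures. These are dense in $\mathcal P_2(\R)$, so $\mathcal V(t,\cdot)$ extends uniquely, with the same estimate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
By Lemma \ref{reduction}, Proposition \ref{key} applies in all cases.

\emph{Step 1: the optimal control.} By Proposition \ref{key}, every minimizing sequence for $J(t,x,\cdot)$ is Cauchy in $\U_t$. Since $J$ is continuous, there is a minimizer $\theta^x$. The proposition also gives
\begin{equation}\label{qg}
\|\theta-\theta^x\|_\U^2\le C\big(J(t,x,\theta)-J(t,x,\theta^x)\big),\qquad\theta\in\U_t,
\end{equation}
so the minimizer is unique.

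Given $x$ and $x'$, put $\Delta\theta=\theta^{x'}-\theta^x$ and $G(z)=J(t,z,\theta^{x'})-J(t,z,\theta^x)$. Since $D_xJ=\E Z_t$, \eqref{gronwall} gives $\max_i|D_iG(z)|\le C\|\Delta\theta\|_\U$ for all $z$. Moreover $G(x')\le0$, by the optimality of $\theta^{x'}$. Hence \eqref{qg} yields
\[
\|\Delta\theta\|^2_\U\le C\big(G(x)-G(x')\big)\le C\|\Delta\theta\|_\U\|\Delta x\|_1,
\]
that is,
\begin{equation}\label{stab}
\|\theta^{x'}-\theta^x\|_\U\le C\|\Delta x\|_1 .
\end{equation}

\emph{Step 2: proof of (i).} Let $q(x)=\E Z_t\in Q$, computed for the pair $(x,\theta^x)$. By \eqref{gronwall} and \eqref{stab}, $[\Delta q]_i\le C[\Delta x]_i$. Use $\theta^x$ as a competitor at $x'$, and $\theta^{x'}$ as a competitor at $x$. Then \eqref{taylor} gives
\[
\la q(x'),\Delta x\ra-K\|\Delta x\|^2\le V(t,x')-V(t,x)\le\la q(x),\Delta x\ra+K\|\Delta x\|^2 .
\]
Thus $DV(t,\cdot)=q$, and the estimate in (i) follows.

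Under (SC), apply \eqref{identity} and \eqref{arrow} to $(x,\theta^x)$ and $(x',\theta^{x'})$. Here $e=0$ by Lemma \ref{residual}, and $R_g,R_H\ge0$. So $V(t,x')\ge V(t,x)+\la q(x),\Delta x\ra$, which proves convexity.

\emph{Step 3: proof of (ii).} By Step 2 and (S.3), $DV$ takes values in $P$. The minimizer in (ii) is therefore $\vartheta(t,x,DV(t,x))$. By \eqref{theta-lip} and (i), it is Lipschitz in $x$ for $\|\cdot\|_1$, with constant $C$.

The function $V_{kN}$ is symmetric, so its partial derivatives agree at equal coordinates. Differentiating \eqref{dup} then shows that $DV_{kN}(t,\hat x)$ is the duplication of $DV_N(t,x)$. Hence the function $h(t,\cdot,x,DV_N(t,x))$, and so its minimizer, depends only on $(t,\mu_x)$. Now \eqref{feedback-lip} follows from \eqref{wass}, and the extension follows by density.

\emph{Step 4: proof of (iii).} Take $\theta=\theta^x$, so that $\eta(\theta)=0$. In \eqref{kick}, replace $\zeta$ by $r\zeta$, divide by $r$ and let $r\downarrow0$. Since $DV(s,\cdot)$ is Lipschitz, we get $\E\la DV(s,X_s)-Y_s,\zeta\ra\le0$ for every $\zeta$. Thus $Y_s=DV(s,X_s)$ almost surely. Since $e=0$, we conclude that $\theta_s=\vartheta(s,X_s,Y_s)=\theta^*(s,\mu_{X_s})$ for almost every $(s,\omega)$.
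\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The first two limits follow from \eqref{value-lip} and \eqref{feedback-lip}. Given two sample sizes $N$ and $N'$, duplicate and order the samples so that \eqref{wass} holds. By \eqref{dup}, this changes neither the optimal controls nor the empirical measures of the optimal states. The noise cancels in the difference of the two states, so \eqref{F-lip} and Theorem \ref{thm-main}(ii), (iii) give
\[
\|\Delta X_s\|_1\le\W_1(\mu^N,\mu^{N'})+C\int_0^s\|\Delta X_r\|_1\,dr .
\]
By Gr\"onwall's lemma, $\sup_s\W_1(\mu_s^N,\mu_s^{N'})\le C\,\W_1(\mu^N,\mu^{N'})$ almost surely. So $(\mu^N_\cdot)_N$ is almost surely Cauchy in $C([0,T];\mathcal P_1(\R))$, and its limit $\mu_\cdot$ is continuous and adapted. Let $N'\to\infty$ and apply the $\W_1$ bound in \eqref{feedback-lip}.
\end{proof}

\section{Example: convex and monotone loss functions}\label{sec5}

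Hypothesis (SC) requires convexity of $H$ only for $p\in I^N$. It therefore covers the nonlinear example of \cite[Section 5]{LMMZ}, without the strict convexity assumed there.

\begin{proposition}
Suppose that $f=f(t,\theta,y)$ is convex in $(\theta,y)$, and that $L,U$ are convex, nondecreasing and Lipschitz. Then {\rm(SC)} holds for all $\lambda,T>0$, with $I=[0,\infty)$ and $\kappa=\lambda$. In particular, Theorem \ref{thm-main} and Corollary \ref{cor} apply.
\end{proposition}

\begin{proof}
Equation \eqref{adjoint} splits into scalar linear equations with nonnegative sources and terminal values, so $Z\ge0$ for every control. Hence $J(t,\cdot,\theta)$ is nondecreasing in each variable, and so is $V(t,\cdot)$. This is (S.3). For $p\in I^N$ we have $\partial^2_{\theta\theta}h\ge\lambda$, and $h$ is jointly convex in $(\theta,x)$. Its infimum over $\theta$ is therefore convex in $x$.
\end{proof}

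\appendix
\section{Two technical points}

For completeness we include the standard form of dynamic programming used in Lemma \ref{residual} (cf. \cite[Chapter 4]{YZ}).

\begin{lemma}\label{dpp}
For $t\le s\le T$ and $\xi\in L^2(\mathcal F^t_s;\R^N)$, we have $\E V(s,\xi)=\inf_{\theta\in\U_t}J(s,\xi,\theta)$. If $X$ is the state of $\theta\in\U_t$ started from $(t,x)$, then $J(s,X_s,\theta)\le\E V(s,X_s)+\eta(\theta)$.
\end{lemma}

\begin{proof}
Freezing the Brownian paths up to time $s$ makes $\xi$ constant and, almost surely, turns $\theta|_{[s,T]}$ into an element of $\U_s$. By independence of the increments, $J(s,\xi,\theta)\ge\E V(s,\xi)$.

Conversely, let $\beta>0$. The functions $V(s,\cdot)$ and $J(s,\cdot,\theta)$ are continuous. So there are a countable Borel partition $(B_k)$ of $\R^N$ and controls $\theta^k\in\U_s$ with $J(s,\cdot,\theta^k)\le V(s,\cdot)+\beta$ on $B_k$. The control $\sum_k\mathbf 1_{\{\xi\in B_k\}}\theta^k$, extended by zero to $[t,s)$, costs at most $\E V(s,\xi)+\beta<\infty$. In particular it belongs to $\U_t$.

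The last assertion follows, because changing $\theta$ on $[s,T]$ cannot lower its cost by more than $\eta(\theta)$.
\end{proof}

In particular, $V(s,x)=\inf_{\theta\in\U_0}J(s,x,\theta)$ is upper semicontinuous in $(s,x)$. Hence $DV$ and the feedback in Theorem \ref{thm-main} are jointly Borel measurable.

\begin{remark}\label{counter}
This remark is not used above. It shows that (S.1) cannot simply be dropped from the short time statement. Take $\sigma=0$, $\lambda=1$, $L=0$, $U(y)=(1+y^2)^{3/4}$ and $f=\theta+\psi(\int z\,\mu(dz))$. Choose $\psi$ smooth, with bounded first and second derivatives, such that
\[
\psi(n)=U'(n),\qquad\psi'(n)=0,\qquad\psi''(n)=-1\qquad\text{for all }n\in\mathbb N .
\]
Then (S.2) and (S.3) hold with $I=\R$. Let $N=1$ and $T>0$, and suppose that $\partial_xV(t,\cdot)$ is Lipschitz, uniformly in $t$.

The cost of a path is $\frac12\int_0^T(\dot X-\psi(X))^2ds+U(X_T)$. Optimal paths exist by the direct method, and they solve $\dot X=\psi(X)-\partial_xV(s,X)$. The map $X_0\mapsto X_T$ is then bi-Lipschitz on $\R$, so some optimal path ends at $n$. This path solves the Euler--Lagrange system
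\[
\dot X=\psi(X)-Y,\qquad\dot Y=-\psi'(X)Y,\qquad(X_T,Y_T)=(n,U'(n)),
\]
whose unique solution is constant. The second variation at $X\equiv n$ in the direction $\varphi(s)=\sin(\pi s/T)$ is $\int_0^T(\dot\varphi^2-U'(n)\varphi^2)\,ds$. It is negative for large $n$, a contradiction.

This example satisfies Hypothesis (R) of \cite{LMMZ}, which puts no condition on $\partial^2_{\mu\mu}f$. So the short time estimate of \cite[Theorem 3.17]{LMMZ} also needs a further restriction when the losses are not Lipschitz. The example violates (A.3), and it does not affect the results for arbitrary $T$.
\end{remark}

\end{document}
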